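# Combining Exponentially Many Black-Box Linear Bandit Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to combine $M$ bandit algorithms, given as black boxes, so as to do nearly as well as the best of them would do alone. Known methods lose either a polynomial factor in $M$ or the $\sqrt T$ rate, and Agarwal, Luo, Neyshabur and Schapire (2017) asked whether this can be avoided. We show that it can in $d$-dimensional contextual linear bandits with action sets of any size, even if no two algorithms ever propose the same action. Suppose that one algorithm has regret $c\sqrt T$ under adaptive contexts, bounded noise and rescaled losses. Our master then has regret $\tilde O(\sqrt{dT\ln M}+d^{3/4}c\sqrt T)$. If that algorithm also tolerates feedback of unit second moment and range $\sqrt d$, the factor $d^{3/4}$ improves to $\sqrt d$, which we prove optimal. The master converts its one observation into valid feedback for actions it did not play. We also show that under the stability assumption of Agarwal et al. the answer is negative. With two actions, binary losses and i.i.d. data, every master can be forced to have regret $\Omega(\min\{\sqrt{MT},T^{2/3}\})$.

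## 1 Introduction

In a contextual bandit, a learner repeatedly sees a context, chooses an action and observes the loss of that action only. Each algorithm for this problem is designed for some policy class or some model of the losses, and the user rarely knows which design suits the data. A natural remedy is to run many *base algorithms* under a *master* that decides whose advice to follow. With full information, exponential weights does this at a cost of $O(\sqrt{T\ln M})$ for $M$ algorithms and $T$ rounds.

Bandit feedback makes the task harder, because an algorithm that is seldom followed stops learning. EXP4 with forced exploration keeps the logarithmic dependence on $M$ when actions are few, but it turns a $\sqrt T$ guarantee into $T^{2/3}$ [16]. CORRAL [3] keeps the $\sqrt T$ rate for *stable* base algorithms, but pays a factor $\sqrt M$. Its authors asked for a master with logarithmic dependence on $M$ and no loss in the other parameters, or a proof that none exists. The question concerns problems of bounded dimension, since $M$ unrelated arms already force regret $\sqrt{MT}$. Luo et al. [15] took it up for linear bandits and solved special cases by redesigning the internals of the base algorithms.

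Large action sets pose a particular obstacle for black boxes. If $M$ algorithms propose $M$ different actions, only one receives the observation it requested. Linearity gives the others unbiased estimates, but these can be as large as $\sqrt T$, and a black box promises nothing on such inputs.

We overcome this obstacle with a master called EXP4.SF, for synthetic feedback. It writes each proposed action as a short combination of actions that it is likely to play anyway. This yields bounded feedback whose mean is a fixed multiple of the true loss. Our main lemma limits the total weight of the algorithms for which such feedback is rarely available. The resulting regret is of order $\sqrt T$, logarithmic in $M$, and independent of the number of actions.

We add two lower bounds. The first shows that a factor $\sqrt d$ on the base regret is necessary. The second settles the question of [3] in its original form: under stability alone, no master beats the better of CORRAL and EXP4 with forced exploration, even with two actions.

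Section 2 reviews earlier work. Section 3 presents the algorithm and the bounds, and Section 4 applies the algorithm to reinforcement learning (RL). Proofs are in the Appendix.

## 2 Literature Review

Black-box masters with $\sqrt T$ regret have been developed for adversarial [3, 9], stochastic [17] and Bayesian [2] environments. All of these bounds are polynomial in $M$. Experiments in [2] show that sharing data among base algorithms helps. Logarithmic dependence on $M$ is known when the master knows more about the candidates. In [12, 18] they are known feature maps of a stochastic linear model. The recipe of [15] requires a loss estimator and a bias tailored to the regret analysis of the base algorithm, and is carried out for mirror descent on $\ell_p$ balls and related sets. Our master sees only the action distributions that the base algorithms propose.

Several of our ingredients are established. A bonus for rarely followed experts is the device of EXP3.P [4] and its versions for expert advice [5, 21]. It is used to cancel the regret of base algorithms in [9, 15]. Running one copy of an algorithm for each dyadic feedback probability appears in [11], and simulating a learner by rejection sampling appears in [14]. We use the standard linear loss estimator [6]. Our representations of actions are related to volumetric spanners [10], and we count them with the bucket argument developed for the eluder dimension [20].

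For the lower bounds we use a truncated second moment argument, as in work on all-or-nothing phenomena [19]. The first construction pairs the arms as in lower bounds for expert advice [7]. Its base algorithms combine clipping with a bonus, as in [22].

## 3 Regret Bounds

We begin with the model. In round $t\le T$, the environment uses the past to choose:

- a context $x_t$, which determines an action set in $\mathbb R^d$;
- a vector $\theta_t$ with $|\langle a,\theta_t\rangle|\le1$ for every available action $a$;
- for each such $a$, a law $\nu_{t,a}$ on $[-1,1]$ with mean $\langle a,\theta_t\rangle$.

The learner sees $x_t$, plays $a_t$ and observes $y_t\sim\nu_{t,a_t}$. Its regret against a policy $\pi$, a map from contexts to available actions, is
$$R_T(\pi)=\mathbb E\sum_{t=1}^T\langle a_t-\pi(x_t),\theta_t\rangle .$$
The notation $\tilde O$ hides powers of $\ln T$ only.

A base algorithm maps a horizon, its own history and a context to a finitely supported distribution over the available actions, called its *proposal*. The master may run several copies of it, and may request a proposal without extending the history.

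**Definition 1.** Let $\mathcal M$ be a set of pairs $(x,\theta)$, let $\pi$ be a policy, and let $B\ge1$. A base algorithm is *$(c,B)$-sound for $(\mathcal M,\pi)$* if the following holds for every $s\in(0,1]$ and every horizon $n\le T$. Consider any adaptive environment that, before each of at most $n$ rounds, either ends the game or picks $(x_t,\theta_t)\in\mathcal M$ and feedback laws with mean $s\langle a,\theta_t\rangle$, support in $[-B,B]$ and second moment at most 1. Then
$$\mathbb E\sum_t s\langle a_t-\pi(x_t),\theta_t\rangle\le c\sqrt n .$$

For $B=1$ this is an ordinary regret guarantee under bounded noise. If $\mathcal M$ contains all pairs, the factor $s$ is absorbed into $\theta_t$, and ending the game amounts to choosing $\theta_t=0$. Guarantees under a model also qualify. For example, let $\mathcal M=\{(x,\Phi(x)w)\}$ for a known bounded $\Phi$ and an unknown $w$ in the unit ball. Rescaling replaces $w$ by $sw$, and ending early only lowers the regret against the optimal policy. Hence OFUL [1] is sound with $B=1$ and $c=\tilde O(\dim w)$.

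### 3.1 Linear Bandits and the EXP4.SF Algorithm

#### 3.1.1 The algorithm

Assume $M\ge2$ and $T\ge2d\ln M$. For smaller $T$, every learner has regret at most $2T\le3\sqrt{dT\ln M}$. Set
$$\eta=\sqrt{\frac{\ln M}{8dT}},\qquad \gamma=2\eta d\le\frac12 .$$
Let $k$ be the least integer $k\ge d$ with $2^k>(1+(k+1)/\gamma^2)^d$, and set
$$s=\frac1{3\sqrt k},\qquad Q=1+\frac{\sqrt k}B,\qquad D=Q\Big(2+\ln\frac k\gamma\Big),\qquad J=\Big\lceil\log_2\frac{2Q}\gamma\Big\rceil .$$
Then $k=O(d\ln T)$, $D=O(Q\ln T)$ and $J=O(\ln T)$.

Let $\mathcal A$ be a finite set of actions whose span has dimension $d'\le d$. Inverses and determinants are taken on this span. By the Kiefer–Wolfowitz theorem [13], there is a distribution $\mu$ on $\mathcal A$ such that
$$a^\top\Sigma_0^{-1}a\le d'\quad\text{for all }a\in\mathcal A,\qquad\text{where }\Sigma_0=\sum_b\mu(b)bb^\top. \tag{1}$$

A *simulator* for $a\in\mathcal A$ is a pair of functions $h\ge0$ and $v$ on $\mathcal A$ that satisfy, with $0/0=0$,
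$$\sum_bh(b)\le1,\qquad \sum_bv(b)\,b=sa,\qquad |v|\le Bh,\qquad \sum_b\frac{v(b)^2}{h(b)}\le1. \tag{2}$$
If $h$ has mass 1, playing $b\sim h$ and multiplying the observation by $v(b)/h(b)$ gives feedback for $a$ of the kind allowed in Definition 1. The simulators for $a$ form a compact convex set. For a measure $p\ge\gamma\mu$ on $\mathcal A$, the *price* of $a$ is
$$\kappa_p(a)=\min\{\kappa:\ \text{some simulator for $a$ has }h\le\kappa p\}.$$
Prices do not increase when $p$ increases. For a measure $\xi$, write $\kappa_p(\xi)=\sum_a\xi(a)\kappa_p(a)$.

> **Algorithm 1: EXP4.SF, with parameter $\lambda>0$**
>
> Create copies $(i,1),\dots,(i,J)$ of each base algorithm $i$. Each copy runs fresh instances with horizons $1,2,4,\dots$, and moves to the next when the current one has received all its rounds. Let $q_1$ be uniform on $[M]$. In round $t$:
>
> 1. Get the proposal $\xi_{ij}$ of every copy for $x_t$. Let $\mathcal A$ be the union of the supports, and choose $\mu$ as in (1).
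> 2. Set $U_1=[M]$. For $j=1,\dots,J$, start with $S=U_j$ and $U_{j+1}=\emptyset$. Write $p_S=\gamma\mu+(1-\gamma)\sum_{i\in S}q_{t,i}\xi_{ij}$. While some $i\in S$ has $\kappa_{p_S}(\xi_{ij})>2^{j-1}$, move it to $U_{j+1}$ and recompute $p_S$. Give the remaining members of $S$ the level $j_t(i)=j$.
> 3. Put $\xi_{t,i}=\xi_{i,j_t(i)}$ and $\rho_{t,i}=2^{j_t(i)}$. Play $a_t\sim p_t=\gamma\mu+(1-\gamma)\sum_iq_{t,i}\xi_{t,i}$ and observe $y_t$.
> 4. For each $a\in\mathcal A$, take a simulator $(h_a,v_a)$ attaining $\kappa_{p_t}(a)$, chosen without regard to $(a_t,y_t)$. Add a multiple of $p_t$ to $h_a$ so that its mass is 1.
> 5. For each $i$, select at most one action, choosing $a$ with probability $\dfrac{\xi_{t,i}(a)h_a(a_t)}{\rho_{t,i}\,p_t(a_t)}$. If $a$ is selected, append the round $\big(x_t,\ a,\ y_tv_a(a_t)/h_a(a_t)\big)$ to the history of copy $(i,j_t(i))$.
> 6. Let $\Sigma_t=\sum_bp_t(b)bb^\top$, $\hat\theta_t=\Sigma_t^{-1}a_ty_t$ and $\bar\xi_{t,i}=\sum_a\xi_{t,i}(a)a$. Set $z_{t,i}=\langle\bar\xi_{t,i},\hat\theta_t\rangle-\lambda\rho_{t,i}$ and $q_{t+1,i}\propto q_{t,i}e^{-\eta z_{t,i}}$.

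Lemma 2 in the Appendix shows that every algorithm receives a level and that the probabilities in Step 5 sum to at most 1.

#### 3.1.2 Upper bound

**Theorem 1.** *Suppose that $(x_t,\theta_t)\in\mathcal M$ in every round, and that some base algorithm is $(c,B)$-sound for $(\mathcal M,\pi)$. The others may be arbitrary. For every $\lambda>0$, EXP4.SF satisfies*
$$R_T(\pi)\le6\sqrt{dT\ln M}+16\lambda DJT+\frac{36kJc^2}\lambda .$$
*In particular, for $\lambda=\frac{3c}2\sqrt{k/(DT)}$,*
$$R_T(\pi)\le6\sqrt{dT\ln M}+48cJ\sqrt{kDT}=6\sqrt{dT\ln M}+\tilde O\Big(c\sqrt{d\,(1+\sqrt d/B)\,T}\Big).$$

The last term is $\tilde O(d^{3/4}c\sqrt T)$ for $B=1$ and $\tilde O(c\sqrt{dT})$ for $B\ge\sqrt d$. The master does not know $\mathcal M$, $\pi$ or which algorithm is sound. If $c\ge1$ is also unknown, tuning for $c=1$ replaces $c$ by $c^2$, as for CORRAL.

The proof has three steps. First, the algorithms that pass beyond level $j$ have total weight $O(D2^{-j})$, so the average bonus is small. Second, each copy plays a legitimate game on a random fraction $2^{-j}$ of the rounds assigned to it. Third, the bonus pays for the extra regret caused by this subsampling.

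### 3.2 Lower Bounds on Regret

Both lower bounds hold for every learner, including one that has unlimited computation and the code of the base algorithms.

#### 3.2.1 Dependence on the dimension

**Theorem 2.** *Let $m=\min\{M,\lfloor d/2\rfloor\}\ge8$. Let $r$ be an integer with $100+2\log_2(dT)\le r\le T/m$, and let $c=8\sqrt r$. There are $M$ base algorithms with policy classes $\Pi_1,\dots,\Pi_M$ such that:*

1. *algorithm $i$ is $(c,B)$-sound for every $B$, for the set of all pairs $(x,\theta)$ and every $\pi\in\Pi_i$;*
2. *every learner has $R_T(\pi)\ge c\sqrt{mT}/640$ for some $\pi\in\bigcup_i\Pi_i$ in some i.i.d. environment.*

Thus the factor $\sqrt d$ in Theorem 1 is optimal up to logarithms when $M\ge d$ and $B\ge\sqrt d$. The term $\sqrt{dT\ln M}$ is already necessary for bandits with expert advice when $M\ge d^2$ [7]. For $B=1$ a gap of $d^{1/4}$ remains, which we have not closed.

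#### 3.2.2 Stable base algorithms

We recall the assumption of [3], where losses lie in $[0,1]$. An *importance-weighted version* of an environment picks a probability $p_t$ from the past, before the context is drawn. With probability $p_t$ the algorithm sees its loss divided by $p_t$, and otherwise it sees 0. The algorithm is *$(\frac12,\sqrt n)$-stable* for the environment if, for every $n$ and every such version, its regret over $n$ rounds is at most $\mathbb E[\sqrt\rho]\sqrt n$, where $\rho=\max_{t\le n}1/p_t$. When all $p_t>0$, the weighted and true losses give the same expected regret.

**Theorem 3.** *There is a universal constant $C$ such that for all $M,T\ge C$ there are $M$ base algorithms and a finite family of i.i.d. contextual bandit environments, with two actions and losses in $\{0,1\}$, such that:*

1. *in each environment, some base algorithm is $(\frac12,\sqrt n)$-stable, with regret measured against the optimal policy;*
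2. *every learner has regret at least $\min\{\sqrt{MT},T^{2/3}\}/C$ in one of the environments.*

Taking $M\approx T^{1/3}$ excludes every bound of the form $T^{2/3-\varepsilon}\operatorname{polylog}M$ under stability.

The rate is tight up to logarithms whenever $\ln M\le T^{1/3}$. CORRAL attains $\sqrt{MT}$ up to logarithms [3]. For the other term, follow [16]: run EXP4 with uniform exploration at rate $T^{-1/3}$, and thin each algorithm's feedback to probability exactly $T^{-1/3}/2$. Exploration costs $O(T^{2/3})$, and stability bounds the base regret by $O(T^{2/3})$. The total is $O(T^{2/3}+\sqrt{T\ln M})$.

In the construction, the optimal policy is a hidden parity. One region of contexts reveals linear equations for it at a cost, and the other regions return noise at the same cost. Each base algorithm explores one region. A master cannot tell equations from noise until it has bought a constant fraction of all the equations needed.

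## 4 EXP4.SF for RL

Consider episodic RL with aggregate feedback [8] and known transitions. In each episode, the context specifies a layered Markov decision process with at most $H$ layers, $S$ states per layer and $K$ actions. The environment assigns losses to state–action pairs so that every trajectory has total loss in $[0,1]$. An agent chooses the occupancy vector of a policy and learns from the total loss of the episode. The mean of this loss is linear in the occupancy vector, so Theorem 1 applies with $d=HSK$.

**Corollary 1.** *If one of $M$ such agents satisfies the hypothesis of Theorem 1 with $B=1$, then EXP4.SF, using one trajectory per episode, has regret*
$$O\big(\sqrt{HSKT\ln M}\big)+\tilde O\big((HSK)^{3/4}c\sqrt T\big).$$

Sharing an episode only among agents that propose the same policy would instead involve the number of deterministic policies, which can be $K^{HS}$.

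## Appendix A: Proof of results in Section 3.1

We state three lemmas, prove them in turn, and then prove Theorem 1.

**Lemma 1.** *(a) For every $a\in\mathcal A$ and $p\ge\gamma\mu$, we have $\kappa_p(a)\le Q/\gamma$.*

*(b) Let $\varphi_1,\dots,\varphi_n$ be nonnegative measures on $\mathcal A$ whose masses sum to at most 1, and let $p^{(l)}=\gamma\mu+\varphi_1+\dots+\varphi_l$. Then $\sum_{l=1}^n\kappa_{p^{(l)}}(\varphi_l)\le D$.*

**Lemma 2.** *In every round, each algorithm receives a level, the probabilities in Step 5 sum to at most 1, and $\sum_iq_{t,i}\rho_{t,i}\le8DJ$.*

**Lemma 3.** *Under the hypotheses of Theorem 1, let $i$ be the sound algorithm and let $T_j=\mathbb E\sum_t\mathbf 1\{j_t(i)=j\}$. For every $j$,*
$$\mathbb E\sum_{t:\,j_t(i)=j}\langle\bar\xi_{t,i}-\pi(x_t),\theta_t\rangle\le12c\sqrt{k2^jT_j}.$$

### A.1 Proof of Lemma 1

(a) Let $w=\Sigma_0^{-1}a$, and set
$$v(b)=s\mu(b)\langle b,w\rangle,\qquad h(b)=\tfrac12\mu(b)+|v(b)|/B .$$
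Then $\sum_bv(b)b=sa$ and $|v|\le Bh$. By (1), $\sum_b\mu(b)\langle b,w\rangle^2\le d$ and $|\langle b,w\rangle|\le d$. Hence $\sum h\le\frac12+s\sqrt d\le1$ and $\sum v^2/h\le2s^2d\le1$, so $(h,v)$ is a simulator. Finally, $h\le(\frac12+sd/B)\mu\le Q\mu\le(Q/\gamma)p$.

(b) For a multiset $W$ of actions, let $n_W$ be its counting measure and put
$$V_W=\gamma^2\Sigma_0+\sum_bn_W(b)bb^\top .$$
Say that $W$ *covers* $a$ if $a^\top V_W^{-1}a\le1$.

*Step 1: if $|W|\le k$ and $W$ covers $a$, then $a$ has a simulator with*
$$h\le\frac Qk\,n_W+\gamma\mu. \tag{3}$$
Let $\omega=n_W+\gamma^2\mu$, which has mass at most $2k$, and let $w=V_W^{-1}a$. Then $\sum_b\omega(b)\langle b,w\rangle b=a$ and $\sum_b\omega(b)\langle b,w\rangle^2\le1$. Set
$$v(b)=s\,\omega(b)\langle b,w\rangle,\qquad h(b)=\omega(b)\Big(\frac1{4k}+\frac{s|\langle b,w\rangle|}B\Big).$$
By Cauchy–Schwarz, $\sum h\le\frac12+s\sqrt{2k}\le1$. Also $\sum v^2/h\le4ks^2\le1$. The other two conditions in (2) are immediate.

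For $b\in W$ we have $b^\top V_W^{-1}b\le1$, so $|\langle b,w\rangle|\le1$ and the factor in parentheses is at most $Q/k$. For every $b\in\mathcal A$, (1) gives $|\langle b,w\rangle|\le\sqrt d/\gamma$. The contribution of $\gamma^2\mu$ to $h$ is therefore at most $(\gamma^2/4+\gamma/3)\mu\le\gamma\mu$. This proves (3).

*Step 2: buckets.* Fix $\varepsilon>0$. Cut each mass $\varphi_l(a)$ into $\lfloor\varphi_l(a)/\varepsilon\rfloor$ atoms of mass $\varepsilon$ located at $a$. By part (a), the leftover mass contributes at most $n|\mathcal A|\varepsilon Q/\gamma$ to the sum in the lemma.

Process the atoms in order of increasing $l$. Put each into the first of the buckets $W_1,W_2,\dots$ that is empty or does not cover it. Every insertion into a bucket after the first more than doubles $\det V_W$. If a bucket reached size $k+1$, then (1) and the AM–GM inequality for eigenvalues would give
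$$2^k\le\frac{\det V_W}{\det(\gamma^2\Sigma_0)}\le\Big(1+\frac{k+1}{\gamma^2}\Big)^{d'},$$
contrary to the choice of $k$. So each bucket holds at most $k$ atoms.

*Step 3: summing the prices.* Suppose that an atom of $\varphi_l$ located at $a$ enters bucket $g+1$, with $g\ge1$. At that moment each of $W_1,\dots,W_g$ covers $a$. These buckets contain distinct earlier atoms, so
$$\varepsilon(n_{W_1}+\dots+n_{W_g})\le\varphi_1+\dots+\varphi_l .$$
Average their $g$ simulators from Step 1. The result is a simulator with $h\le\frac Q{kg\varepsilon}(\varphi_1+\dots+\varphi_l)+\gamma\mu$. Together with part (a), this gives, for all $g\ge0$,
$$\kappa_{p^{(l)}}(a)\le1+Q\min\Big\{\frac1\gamma,\frac1{kg\varepsilon}\Big\}.$$
There are at most $1/\varepsilon$ atoms, and at most $k$ per bucket. Their total contribution is at most
$$1+Q\sum_{g=0}^{\lfloor1/\varepsilon\rfloor}k\varepsilon\min\Big\{\frac1\gamma,\frac1{kg\varepsilon}\Big\}\le1+\frac{Qk\varepsilon}\gamma+Q\int_0^k\min\Big\{\frac1\gamma,\frac1u\Big\}du .$$
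The integral equals $1+\ln(k/\gamma)$. Let $\varepsilon\to0$ and use $Q\ge1$. ∎

### A.2 Proof of Lemma 2

All prices are at most $Q/\gamma\le2^{J-1}$, so no algorithm is removed at level $J$.

Fix $j<J$, and list $U_{j+1}$ as $i_1,\dots,i_n$ in *reverse* order of removal. Apply Lemma 1(b) with $\varphi_l=(1-\gamma)q_{t,i_l}\xi_{i_lj}$. Just before $i_l$ was removed, $S$ contained $i_1,\dots,i_l$, so $p_S\ge p^{(l)}$. Therefore
$$\kappa_{p^{(l)}}(\xi_{i_lj})\ge\kappa_{p_S}(\xi_{i_lj})>2^{j-1}.$$
It follows that $(1-\gamma)q_t(U_{j+1})2^{j-1}\le D$, and so $2^{j+1}q_t(U_{j+1})\le8D$. Summing over the levels gives
$$\sum_iq_{t,i}\rho_{t,i}\le2+8D(J-1)\le8DJ .$$

The distribution $p_t$ dominates the final $p_S$ of every level. Hence $\kappa_{p_t}(\xi_{t,i})\le\rho_{t,i}/2$. The padding in Step 4 preserves (2) and leaves $h_a\le(\kappa_{p_t}(a)+1)p_t$. Thus, for every $b$,
$$\sum_a\xi_{t,i}(a)h_a(b)\le(\rho_{t,i}/2+1)\,p_t(b)\le\rho_{t,i}\,p_t(b).\qquad∎$$

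### A.3 Proof of Lemma 3

Consider a round with $j_t(i)=j$. Condition on everything determined before $a_t$ is drawn, including $\theta_t$ and the laws $\nu_{t,b}$. The probability that the master plays $b$ and selects $a$ for algorithm $i$ is $2^{-j}\xi_{t,i}(a)h_a(b)$. The round can therefore be generated in the following order, with the same joint law.

1. Toss a coin that shows heads with probability $2^{-j}$. The copy receives the round exactly on heads.
2. On heads, draw $\tilde a_t\sim\xi_{t,i}$, then $a_t\sim h_{\tilde a_t}$, then $y_t\sim\nu_{t,a_t}$.
3. Draw all remaining variables from their conditional law.

By (2), given heads and $\tilde a_t=a$, the copy's feedback has mean $\sum_bv_a(b)\langle b,\theta_t\rangle=s\langle a,\theta_t\rangle$. It lies in $[-B,B]$ and has second moment at most 1. Also,
$$\mathbb E\sum_{t:\,j_t(i)=j}\langle\bar\xi_{t,i}-\pi(x_t),\theta_t\rangle=2^j\,\mathbb E\sum_{t\text{ received}}\langle\tilde a_t-\pi(x_t),\theta_t\rangle. \tag{4}$$

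Let $N$ be the number of rounds received by copy $(i,j)$, so that $\mathbb EN=2^{-j}T_j$. Its instance with horizon $2^e$ receives a round if and only if $N\ge2^e$. Condition on the process up to and including the coin of that instance's first round.

From then on, the true environment, the master and the other copies together form an environment allowed by Definition 1. This environment runs the rounds not received by the instance internally. It can do so because the instance's proposals are a fixed function of its history and the context. On heads, it presents $(x_t,\theta_t)\in\mathcal M$ and the feedback laws above, all fixed before $\tilde a_t$ is drawn. It then samples the master's variables conditionally on the instance's action and feedback. It ends the game when the $T$ real rounds are over.

The rounds of this instance thus contribute at most $\mathbb P(N\ge2^e)\,c2^{e/2}/s$ to the expectation on the right of (4). We have $\sum_{e:2^e\le N}2^{e/2}\le4\sqrt N$. By Jensen's inequality, (4) is at most
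$$2^j\,\frac{4c}s\sqrt{2^{-j}T_j}=12c\sqrt{k2^jT_j}.\qquad∎$$

### A.4 Proof of Theorem 1

If $\lambda>d/(4Q)$, then $16\lambda DJT\ge2T$ and the bound is trivial. Assume $\lambda\le d/(4Q)$. Since $2^J\le4Q/\gamma$, we have $\eta\lambda\rho_{t,i}\le\frac12$. Since $\Sigma_t\succeq\gamma\Sigma_0$, we also have $\eta|\langle\bar\xi_{t,i},\hat\theta_t\rangle|\le\eta d/\gamma=\frac12$. Thus $|\eta z_{t,i}|\le1$.

Let $i^*$ be the sound algorithm. The standard exponential weights inequality, which follows from $e^{-x}\le1-x+x^2$ for $x\ge-3/2$, gives
$$\sum_t\sum_iq_{t,i}z_{t,i}-\sum_tz_{t,i^*}\le\frac{\ln M}\eta+\eta\sum_t\sum_iq_{t,i}z_{t,i}^2. \tag{5}$$

The estimate $\langle\bar\xi_{t,i},\hat\theta_t\rangle$ has conditional mean $\langle\bar\xi_{t,i},\theta_t\rangle$. By Jensen's inequality and $\sum_iq_{t,i}\xi_{t,i}\le2p_t$,
$$\sum_iq_{t,i}\langle\bar\xi_{t,i},\hat\theta_t\rangle^2\le2\hat\theta_t^\top\Sigma_t\hat\theta_t\le2a_t^\top\Sigma_t^{-1}a_t .$$
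The right side has conditional mean at most $2d$. Moreover, $\eta z_{t,i}^2\le2\eta\langle\bar\xi_{t,i},\hat\theta_t\rangle^2+\lambda\rho_{t,i}$. Taking expectations in (5) and using Lemma 2,
$$\mathbb E\sum_t\Big\langle\sum_iq_{t,i}\bar\xi_{t,i}-\bar\xi_{t,i^*},\theta_t\Big\rangle\le\frac{\ln M}\eta+4\eta dT+16\lambda DJT-\lambda\sum_j2^jT_j .$$

Mixing in $\gamma\mu$ costs at most $2\gamma T=4\eta dT$. Adding the bounds of Lemma 3,
$$R_T(\pi)\le\frac{\ln M}\eta+8\eta dT+16\lambda DJT+\sum_{j=1}^J\Big(12c\sqrt{k2^jT_j}-\lambda2^jT_j\Big).$$
The first two terms sum to $2\sqrt{8dT\ln M}\le6\sqrt{dT\ln M}$. Each summand in the last term is at most $36kc^2/\lambda$. ∎

## Appendix B: Proof of results in Section 3.2

For $\sigma,z\in\mathbb F_2^r$, let $\sigma\cdot z\in\{0,1\}$ be the inner product modulo 2, and let $\chi_\sigma(z)=(-1)^{\sigma\cdot z}$. The functions $\chi_\sigma$ are orthogonal under uniform $z$.

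Both proofs use the following lemma. It concerns a game with $T$ rounds, $K$ actions, i.i.d. contexts and feedback $y_t\in\{-1,1\}$. The learner may halt, which we model by an extra action whose feedback always has mean 0.

**Lemma 4.** *Fix a learner. For $\sigma\in\mathbb F_2^r$, let $P_\sigma$ be the law of the transcript when $y_t$ has mean $f_\sigma(x_t,a_t)$. Let $P_\circ$ be the law when it has mean 0. Suppose that:*

- *$\mathbb E_x[f_\sigma(x,a)f_{\sigma'}(x,a)]=0$ for every action $a$ and all $\sigma\ne\sigma'$;*
- *$\sum_tf_\sigma(x_t,a_t)^2\le r/100$ always, for every $\sigma$;*
- *$r\ge100+2\log_2(KT)$.*

*Then $\bar P=2^{-r}\sum_\sigma P_\sigma$ satisfies $\mathrm{TV}(\bar P,P_\circ)\le1/10$.*

### B.1 Proof of Lemma 4

Let $N=2^r$. The likelihood ratio of $P_\sigma$ to $P_\circ$ after $t$ rounds is
$$L_t^\sigma=\prod_{u\le t}\big(1+y_uf_\sigma(x_u,a_u)\big).$$
Let $\tau_\sigma$ be the first $t$ with $L_t^\sigma>\sqrt N$. Then $Z_t=N^{-1}\sum_\sigma L^\sigma_{t\wedge\tau_\sigma}$ is a $P_\circ$-martingale with $Z_0=1$ and
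$$Z_t-Z_{t-1}=\frac{y_t}N\sum_\sigma w_\sigma f_\sigma(x_t,a_t),\qquad w_\sigma=L_{t-1}^\sigma\mathbf 1\{\tau_\sigma\ge t\}.$$
The weights $w_\sigma$ are determined before $x_t$, and satisfy $0\le w_\sigma\le\sqrt N$ and $\mathbb E_\circ w_\sigma\le1$. Bound the square at $a_t$ by the sum of the squares over all actions. Orthogonality then gives
$$\mathbb E_\circ(Z_t-Z_{t-1})^2\le\frac K{N^2}\sum_\sigma\mathbb E_\circ w_\sigma^2\le\frac K{\sqrt N}.$$
Hence $\mathbb E_\circ|Z_T-1|\le\sqrt{KT}N^{-1/4}\le2^{-25}$.

We have $d\bar P/dP_\circ\ge Z_T-N^{-1}\sum_\sigma L^\sigma_{\tau_\sigma}\mathbf 1\{\tau_\sigma\le T\}$. Therefore
$$\mathrm{TV}(\bar P,P_\circ)=\mathbb E_\circ\Big(1-\frac{d\bar P}{dP_\circ}\Big)_+\le2^{-25}+\frac1N\sum_\sigma P_\sigma(\tau_\sigma\le T).$$

By Ville's inequality, $P_\circ(\tau_\sigma\le T)\le N^{-1/2}$. A sign with mean $f$ has KL divergence at most $f^2$ from a fair sign, so the chain rule gives $\mathrm{KL}(P_\sigma\|P_\circ)\le r/100$. Data processing on the event $\{\tau_\sigma\le T\}$ yields
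$$P_\sigma(\tau_\sigma\le T)\ln\sqrt N-\ln2\le r/100 .$$
Since $r\ge100$, it follows that $P_\sigma(\tau_\sigma\le T)\le0.05$. ∎

### B.2 Proof of Theorem 2

The actions are the basis vectors $e_1,\dots,e_d$, and the contexts lie in $\mathbb F_2^r$. For $i\le m$, let $\Pi_i$ consist of the $2^r$ policies $\pi_{i,\sigma}(x)=e_{2i-\sigma\cdot x}$. If $M>m$, fill the list with duplicates.

*The base algorithms.* Algorithm $i$ plays only $e_{2i-1}$ and $e_{2i}$. For horizon $n$, let $\beta=\sqrt{r\ln2/(22n)}$. If $\beta>1/4$, then $n<r$, and any play has regret at most $2n\le8\sqrt{rn}$.

Otherwise the algorithm runs exponential weights on $\Pi_i$ with rate $\beta$. Let $w(a)$ be the normalized weight of the policies that choose $a$ in the current round. The algorithm plays $a$ with probability $p(a)=(1-2\beta)w(a)+\beta$. It charges each policy that chooses $a$ the amount
$$\hat\ell(a)=\frac{y_t\mathbf 1\{a_t=a,\ |y_t|\le p(a)/\beta\}}{p(a)}-\frac\beta{p(a)} .$$
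Let $\ell(a)$ be the mean feedback of $a$. The second moment is at most 1, so clipping changes the mean by at most $\beta/p(a)$. Consequently
$$\ell(a)-\frac{2\beta}{p(a)}\le\mathbb E\hat\ell(a)\le\ell(a),\qquad \mathbb E\hat\ell(a)^2\le\frac5{2p(a)},\qquad|\beta\hat\ell(a)|\le\frac54 .$$
Apply the exponential weights inequality as in (5), up to the end of the game, and use $\sum_aw(a)/p(a)\le4$. Per round, the second-order term is at most $10\beta$, the bias is at most $8\beta$, and mixing costs at most $4\beta$. The regret is at most $r\ln2/\beta+22\beta n\le8\sqrt{rn}$, whatever the value of $B$.

*The environments.* Contexts are uniform and feedback is $\pm1$. Let $\Delta=\sqrt{rm/T}/20$. In environment $(i,\sigma)$,
$$\theta_t=\Delta\chi_\sigma(x_t)(e_{2i-1}-e_{2i}).$$
The policy $\pi_{i,\sigma}$ is optimal in every round, and each play outside pair $i$ costs $\Delta$.

Fix a learner. Under fair feedback, some pair $i$ is played at most $T/m$ times in expectation. Halt the learner just before its number of plays in that pair would exceed $4T/m$. By Markov's inequality, it halts with probability at most $1/4$ under fair feedback.

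For the halted learner, $\sum_tf_\sigma^2\le4T\Delta^2/m=r/100$, so Lemma 4 applies. For uniform $\sigma$, the learner therefore avoids halting with probability at least $3/4-1/10>1/2$. On that event, at least $T/2$ of its plays lie outside pair $i$. Its regret, averaged over $\sigma$, is at least $\Delta T/4=c\sqrt{mT}/640$. ∎

### B.3 Proof of Theorem 3

Set
$$m=\min\{M,\lfloor T^{1/3}\rfloor\},\qquad\Delta=\frac1{100}\sqrt{\frac mT},\qquad r=\Big\lfloor\sqrt{T/m}\Big\rfloor\ge\lfloor T^{1/3}\rfloor .$$
Then $m\Delta\le r\Delta\le1/100$ and $\Delta^2T=m/10^4\le r/200$. For $C$ large enough, we also have $\Delta^2T\ge400$ and $r\ge100+2\log_2(2T)$.

*The environments.* A context is a pair $(u,z)$ with independent coordinates. The vector $z$ is uniform in $\mathbb F_2^r$. The region $u$ equals each of $1,\dots,m$ with probability $\Delta$, and equals 0 otherwise. In environment $(i,\sigma)$, the losses of the actions 0 and 1 are as follows.

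- If $u=0$, action $\sigma\cdot z$ has a Bernoulli loss with mean $(1-\Delta)/2$. The other action has a Bernoulli loss with mean $(1+\Delta)/2$.
- If $u\ge1$, action 0 has loss 0. Action 1, called a *probe*, has loss $\sigma\cdot z$ if $u=i$, and a fair random loss otherwise.

The policy $\pi_\sigma$ that plays $\sigma\cdot z$ when $u=0$, and 0 elsewhere, is optimal in every context.

*The base algorithms.* Algorithm $i$ starts in a learning phase, in which it plays 1 when $u=i$ and 0 otherwise. Whenever it sees a positive loss with $u=i$, it stores $z$ if $z$ is linearly independent of the vectors already stored. Once it holds $r$ vectors, it solves the equations $\hat\sigma\cdot z=1$ and follows $\pi_{\hat\sigma}$ from then on. If $M>m$, fill the list with duplicates.

*Stability.* Run algorithm $i$ for $n$ rounds in an importance-weighted version of environment $(i,\sigma)$. We may assume that all $p_t>0$ almost surely, since otherwise $\mathbb E\sqrt\rho=\infty$. If $\sigma=0$, the learning phase never ends and has no regret.

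Suppose $\sigma\ne0$. Each learning round has expected regret at most $\Delta/2+\Delta/2=\Delta$. Afterwards $\hat\sigma=\sigma$ and the regret is zero. The set $\{z:\sigma\cdot z=1\}$ has $2^{r-1}$ elements, and a proper subspace contains at most $2^{r-2}$ of them. Hence a learning round stores a new vector with conditional probability at least $p_t\Delta/4$.

For $l\ge0$, let $N_l$ count the learning rounds with $p_t\in(2^{-l-1},2^{-l}]$. Such rounds occur only if $\rho\ge2^l$, and they store at most $r$ vectors in total. Therefore
$$\frac{2^{-l}\Delta}8\,\mathbb EN_l\le r\,\mathbb P(\rho\ge2^l)\qquad\text{and}\qquad\mathbb EN_l\le n\,\mathbb P(\rho\ge2^l).$$
Take the geometric mean of the two bounds on $\mathbb EN_l$. The regret is at most
$$\Delta\sum_l\mathbb EN_l\le\sqrt{8r\Delta n}\sum_l2^{l/2}\,\mathbb P(\rho\ge2^l)\le\frac{\sqrt{8r\Delta n}}{1-2^{-1/2}}\,\mathbb E\sqrt\rho\le\sqrt n\,\mathbb E\sqrt\rho .$$

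*The lower bound.* Fix a learner, and encode a loss $\ell$ as $y=2\ell-1$. The loss of action 0 when $u\ge1$ carries no information, so in the transcript we replace it by a fair sign that the learner ignores. The mean feedback in environment $(i,\sigma)$ is then
$$f_\sigma((u,z),a)=-\chi_\sigma(z)\big(\Delta(-1)^a\mathbf 1\{u=0\}+\mathbf 1\{u=i,\ a=1\}\big).$$
For fixed $i$, these functions satisfy the orthogonality condition of Lemma 4. The interaction under fair feedback does not depend on $i$.

Let $n_0=\lfloor r/200\rfloor$ and $n_1=\lfloor mn_0/8\rfloor\ge2n_0$. Choose $i$ so that, under fair feedback, at most $n_1/m\le n_0/8$ of the first $n_1$ probes fall in region $i$ in expectation. Halt the learner at the earlier of two moments:

- (I) just after its $n_1$-th probe;
- (II) just before its $(n_0+1)$-th probe in region $i$.

Under fair feedback, a halt of type II has probability at most $1/8$. For the halted learner, $\sum_tf_\sigma^2\le n_0+\Delta^2T\le r/100$, so Lemma 4 applies.

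Let $Y=\sum_{t:u_t=0}(y_t+\Delta)$. For the original learner under fair feedback, $Y$ has mean at least $\Delta T/2$ and variance at most $2T$. Let $G$ be the event that either a halt of type I occurs, or no halt occurs and $Y\ge\Delta T/4$. This event is determined by the halted transcript. Chebyshev's inequality and Lemma 4 give
$$\bar P(G)\ge1-\frac18-\frac{32}{\Delta^2T}-\frac1{10}.$$

In each environment $(i,\sigma)$, the martingale sum $X=\sum_{t:u_t=0}(y_t-f_\sigma(x_t,a_t))$ has variance at most $T$. So $X>\Delta T/8$ has probability at most $64/(\Delta^2T)$. Since $\Delta^2T\ge400$, the event $G\cap\{X\le\Delta T/8\}$ has probability at least $1/2$ for uniform $\sigma$.

The regret is the expected sum of the gaps in mean loss between the learner's action and that of $\pi_\sigma$, and all these gaps are nonnegative. On the event above there are two cases.

- After a halt of type I, at least $n_1-n_0\ge n_1/2$ probes lie outside region $i$. Each has gap $1/2$, so the gaps sum to at least $n_1/4$.
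- With no halt, the gaps in region 0 sum to $(Y-X)/2\ge\Delta T/16$.

The regret, averaged over $\sigma$, is therefore at least $\min\{n_1/8,\Delta T/32\}$. Both terms are of order $\sqrt{mT}$, which is of order $\min\{\sqrt{MT},T^{2/3}\}$. ∎
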